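# Elo ratings for round-robin tournaments beyond the contractive range

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ players meet in independent, identically distributed round-robin tournaments, their Elo ratings form a Markov chain. Junca proved that it converges exponentially fast if the update is a contraction. We prove exponential convergence in two settings where the logistic update can expand distances by an arbitrarily large amount.

First, it holds for every factor $K$ if the law of the score vector has a density component and its support contains every transitive result. Second, it holds for all sufficiently large $K$ if $N\ge3$, games end in a win, a draw or a loss, and every table of results is possible. In the second setting the ratings modulo $K/2$ become almost equally spaced, and convergence can take a time doubly exponential in $K$. For these discrete scores, a bounded interval of values of $K$ is left open. We also extend Junca's theorem to bounded bonus functions $b$ in the range $KN\sup b'<2$, under a necessary and sufficient condition on the mean scores.

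**Keywords:** Elo, round-robin tournament, Markov chain, random maps, large step size, metastability.

*Mathematics Subject Classification.* 60J05, 60J20, 37H15.

## Contents

1. Introduction
2. Convergence
3. Non-expansive recurrence
4. Recurrence with an arbitrary factor
5. Recurrence with a large factor

## 1 Introduction

The Elo system corrects each rating by a multiple $K$ of the difference between the actual and the predicted score. The usual convergence proofs feed two rating lists with the same results and use the fact that their distance cannot grow. This fact fails when $K$, or the number of players, is too large. This paper studies convergence when it fails.

**The Elo model.** After each round-robin tournament between $N\ge2$ players, the ratings become

$$R_i^{n+1}=R_i^n+K\sum_{j\ne i}\big(\mathbb S_{ij}^{n+1}-b(R_i^n-R_j^n)\big),\qquad K>0. \tag{1.1}$$

Throughout, the bonus function satisfies

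$$b\in C^1(\mathbb R),\qquad b(x)+b(-x)=1,\qquad b'>0,\qquad L:=\sup b'<\infty .$$

The main example is the logistic function $b(x)=1/(1+e^{-4Lx})$.

**The scores.** The tables $\mathbb S^n$ are independent copies of a bounded random matrix $\mathbb S$ with $\mathbb S_{ij}+\mathbb S_{ji}=1$. Games within a tournament may be dependent. We do not make the Elo assumption that $\mathbb E\,\mathbb S_{ij}$ is a function of a difference of strengths. We speak of *chess scores* when the entries lie in $\{0,\frac12,1\}$ and each of the $3^{N(N-1)/2}$ tables has positive probability.

**Earlier work.** Junca [9, Theorem 2.1] proved exponential convergence of (1.1) to a unique, compactly supported law when

$$K(N-1)L<1,\qquad \inf b'>0. \tag{1.2}$$

The second condition excludes the logistic function. Avdeev [2, 3] treated the non-contractive model with two players.

For $N$ players and one random game at a time, Aldous [1] obtained convergence in law. Cortez and Tossounian [6] obtained an exponential rate under the Elo assumption and $KL<1$. Olesker-Taylor and Zanetti [13] studied a projected version. For rating-based pairings, Nozawa [12] proved existence of an invariant law for all $K$, and uniqueness for $KL\le1$.

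In those models, $KL\le1$ is the condition that makes the update non-expansive. Its round-robin counterpart is $KNL\le2$. We know of no earlier uniqueness or convergence theorem for three or more players outside the non-expansive range. That range is not always large: with the chess scale $L=\ln10/1600$ and $K=40$, it is exceeded as soon as $N\ge35$.

For the logistic function, the results of this paper are:

- a necessary and sufficient condition for exponential convergence when $KNL<2$;
- exponential convergence for **every** $K$, when the score law has a density component and its support contains the transitive results;
- for chess scores and $N\ge3$, exponential convergence for all $K$ **outside a compact subset of** $(2/(NL),\infty)$;
- for the same chess scores and large $K$, the shape of the limit law and a lower bound on the convergence time.

The first item adapts known methods. The other three are the main contribution.

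Section 2 states the theorems. Section 3 collects general tools and treats $KNL<2$. Section 4 shows that suitable results bring two rating lists together for any $K$. Section 5 treats chess scores with large $K$ and ends with the open cases.

## 2 Convergence

The update preserves the sum of the ratings and commutes with common translations. We therefore work on $H=\{r\in\mathbb R^N:\sum r_i=0\}$, with the Euclidean norm. Put $\alpha_{ij}=e_i-e_j$ and

$$S=\sum_{i<j}\big(\mathbb S_{ij}-\tfrac12\big)\alpha_{ij},\qquad B(r)=\sum_{i<j}\big(b(r_i-r_j)-\tfrac12\big)\alpha_{ij},\qquad G=\mathrm{Id}-KB .$$

Then $R^{n+1}=G(R^n)+KS^{n+1}$. Let $P$ be the transition kernel.

A ranking $\succ$ of the players defines the *transitive* score vector $\tau=\frac12\sum_{i\succ j}\alpha_{ij}$, obtained when everyone beats all players ranked lower. With $f=1-b$, for every $r$ and every ranking,

$$G(r)+K\tau=r+K\sum_{i\succ j}f(r_i-r_j)\,\alpha_{ij}. \tag{2.1}$$

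The differential $DG(r)=\mathrm{Id}-K\sum_{i<j}b'(r_i-r_j)\alpha_{ij}\alpha_{ij}^\top$ is symmetric, and $\sum_{i<j}\alpha_{ij}\alpha_{ij}^\top=N\,\mathrm{Id}$ on $H$. Hence

$$\operatorname{spec}DG(r)\subset\Big[1-KN\max_{i\ne j}b'(r_i-r_j),\ 1-KN\min_{i\ne j}b'(r_i-r_j)\Big]. \tag{2.2}$$

Let $\mathcal W$ be the 1-Wasserstein distance. The chain is *exponentially ergodic* if it has a unique invariant law $\mu$ on $H$ and there are $\theta,C>0$ and $\gamma<1$ such that

$$\int e^{\theta|r|}d\mu<\infty,\qquad \mathcal W\big(P^n(r,\cdot),\mu\big)\le Ce^{\theta|r|}\gamma^n\quad(r\in H,\ n\ge0). \tag{2.3}$$

It is *synchronizing* if two copies $R^n,R'^n$, started at any $r,r'$ and driven by the same scores, satisfy
$$\mathbb E|R^n-R'^n|\le C\big(e^{\theta|r|}+e^{\theta|r'|}\big)\gamma^n .$$

The condition on the mean scores is

$$\sum_{i\in I,\ j\notin I}\mathbb E\,\mathbb S_{ij}<|I|\,(N-|I|)\,\sup b\qquad\text{for all }\emptyset\ne I\subsetneq\{1,\dots,N\}. \tag{Z}$$

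For scores in $[0,1]$ and $\sup b=1$, it says that no group almost surely wins all its games against the others. This is the condition of Zermelo [15] and Ford [7]. It is automatic for unbounded $b$, and it follows from the assumptions of (ii) or (iii) below.

**Theorem 2.1 (Exponential convergence without contraction)**

**(i)** *Let $KNL<2$. If (Z) holds, the chain is exponentially ergodic and synchronizing. Otherwise it has no invariant law. If $b$ is unbounded, $\mu$ has compact support. If $\inf b'>0$, one can take $\gamma=\max(|1-KNL|,|1-KN\inf b'|)$.*

**(ii)** *Let $\sup b=1$ and $b'(x)\to0$ as $x\to\infty$, and let the scores lie in $[0,1]$. Suppose that the law of $S$ is not singular with respect to Lebesgue measure on $H$, and that its support contains all transitive vectors. Then the chain is exponentially ergodic for every $K>0$, and (2.3) also holds in total variation.*

**(iii)** *Let $b$ be logistic and $N\ge3$, with chess scores. There are $K_1>2/(NL)$ and $K_2<\infty$, depending on $N$, $L$ and the score law, such that the chain is exponentially ergodic and synchronizing whenever $K<K_1$ or $K>K_2$.*

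Condition (1.2) implies $KNL<2$, so (i) contains the convergence theorem of [9], with the same rate.

Part (ii) covers the logistic and the Gaussian bonus functions. It applies, for instance, to independent games whose score laws have $0$ and $1$ in their support and a density component of arbitrarily small mass.

In (iii) the noise takes finitely many values, so the smoothing used in (ii) is unavailable. Moreover $\|DG(0)\|=|KNL-1|$ tends to infinity with $K$. The mechanism that restores convergence is described by the next theorem. Rescaling the ratings reduces any logistic function to the one used there.

**Theorem 2.2 (Equal spacing and slow convergence)**

*Let $b(x)=1/(1+e^{-x})$ and $N\ge3$, with chess scores. Put $h=K/2$ and $a=h/N$. Let $\mathcal X$ be the set of $x\in H$ whose coordinates modulo $h$ are $N$ equally spaced points of the circle $\mathbb R/h\mathbb Z$. There is $c>0$ such that, for all large $K$,*

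$$\mu\big\{r:\operatorname{dist}(r,\mathcal X)\ge2K^{3/4}\big\}\le e^{-cK^2}. \tag{2.4}$$

*Moreover, for $x=a\tau$ with $\tau$ transitive,*

$$\mathcal W\big(P^n(x,\cdot),P^n(-x,\cdot)\big)\ge a/2\qquad\text{for all }n\le\exp(e^{a}). \tag{2.5}$$

## 3 Non-expansive recurrence

### 3.1 Contraction on average

In this subsection $b$ is bounded, (Z) holds and $K$ is arbitrary. The three statements are versions of known tools: the drift estimate of [6], the weak Harris theorem of [8], and the criterion for mostly contracting maps of [4] and [5, Section 4]. We prove them in the form needed later.

**Lemma 3.1 (Drift)** *There are $\delta,A,M,\theta_0>0$, independent of $K$, such that $|R^1-R^0|\le MK$ and*

$$\mathbb E_r|R^1|\le|r|-\delta K\qquad\text{if }|r|\ge A(1+K). \tag{3.1}$$

*For $0<\theta\le\theta_0$, the function $W(r)=e^{\theta|r|/K}$ satisfies $PW\le\lambda W+C$ with $\lambda<1$. The constants $\lambda,C$ are uniform for $K$ bounded away from $0$. Invariant laws exist, and each satisfies $\int W\,d\mu\le C/(1-\lambda)$.*

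**Proof.** The bound on the jumps holds because $S$ and $B$ are bounded. Choose $\beta<\sup b$ such that (Z) holds with $\beta$ in place of $\sup b$. Then $u\,b(u)\ge\beta u-C$ for $u\ge0$. Label the players so that $r_1\ge\dots\ge r_N$. Since $r_1-r_N\ge|r|/\sqrt N$, there is $\delta>0$ with

$$r\cdot(B(r)-\mathbb ES)\ge\sum_{k<N}(r_k-r_{k+1})\sum_{i\le k<j}(\beta-\mathbb E\,\mathbb S_{ij})-C\ge2\delta|r|-C .$$

The inequality $|r+v|\le|r|+r\cdot v/|r|+|v|^2/(2|r|)$ now gives (3.1).

For $|r|\ge A(1+K)$ and small $\theta$, it follows that $PW/W\le1-\theta\delta+\theta^2M^2<1$. For the other $r$, $PW\le e^{\theta(A+A/K+M)}$. Hence $P^nW\le\lambda^nW+C/(1-\lambda)$, and the Krylov–Bogolyubov argument gives an invariant law.

For any invariant $\mu$,
$$\int\min(W,t)\,d\mu\le\int\min\big(\lambda^nW+C/(1-\lambda),\,t\big)\,d\mu .$$
Let $n\to\infty$ and then $t\to\infty$. ∎

For such a function $W$, write $U(r,r')=W(r)+W(r')$ and $\rho(r,r')=|r-r'|$.

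**Lemma 3.2 (Coupling)** *Let $Q$ be a Markov kernel on $H^2$ that couples $P^m$ with itself, and let $d$ be measurable with $\min(1,\rho)\le d\le1$. Suppose that $Qd\le d$, and that on each compact set $Q^nd\le\kappa d$ for some $n$ and some $\kappa<1$. Then $Q^n(d+\rho)\le C\gamma^nU$ for some $\gamma<1$, and the chain is exponentially ergodic.*

**Proof.** There is $C_0$ such that $Q^nU\le U/4+C_0$ for all large $n$. Since $Q^nd$ is nonincreasing in $n$, we can choose such an $n$ with $Q^nd\le\kappa d$ on $\{U\le4C_0\}$. Take $\beta>0$ with $\kappa(1+\beta C_0)<1$ and put $\tilde d=\sqrt{d(1+\beta U)}$. By Cauchy–Schwarz, treating $U\le4C_0$ and $U>4C_0$ separately,

$$(Q^n\tilde d)^2\le Q^nd\,\big(1+\beta C_0+\beta U/4\big)\le\max\Big(\kappa(1+\beta C_0),\ \frac{1+2\beta C_0}{1+4\beta C_0}\Big)\,\tilde d^{\,2}.$$

We have $d\le\tilde d\le CU$ and $\rho^2\le C\,d\,U$. The first claim follows.

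Since $G$ is Lipschitz, we obtain $\mathcal W(P^n(r,\cdot),P^n(r',\cdot))\le C\gamma^nU(r,r')$ at all times, with new constants. Integrating $r'$ against any invariant law gives (2.3), and hence uniqueness. ∎

**Theorem 3.3 (A criterion)** *The chain is exponentially ergodic and synchronizing under the following two conditions.*

**(C)** *There is a bounded, uniformly continuous $\varphi$ such that $\|DG\|\le e^\varphi$ and $\int\varphi\,d\mu<0$ for every invariant law $\mu$.*

**(P)** *For all $r,r'$ there is $M'$ such that, for each $\varepsilon>0$, the copies driven by the same scores satisfy $\mathbb P(|R^n|<M',\ |R^n-R'^n|<\varepsilon)>0$ for some $n$.*

**Proof.** Put $\psi(r)=\varphi(r)+\ell\,(\mathbb E_r|R^1|-|r|)$. This function is bounded and continuous, and its integral is negative for every invariant law. By (3.1), we can fix $\ell$ so large that $\psi\le-1$ outside a ball.

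We claim that $\sup_r\sum_{k<m}P^k\psi(r)<0$ for some $m$. Otherwise there are measures $\nu_m=\frac1m\sum_{k<m}P^k(r_m,\cdot)$ with $\nu_m(\psi)\ge-1/m$. Let $\nu$ be a vague limit point. The jumps are bounded, so $P$ preserves continuous functions with compact support, and $\nu P=\nu$. Since $\psi+1\le0$ outside a ball, passing to the limit gives $1\le\nu(\psi)+\nu(H)$. This is impossible, because either $\nu=0$ or $\nu(\psi)<0$.

The variable $Z=\sum_{k<m}\varphi(R^k)+\ell(|R^m|-|r|)$ is thus bounded and has negative mean, both uniformly in $r$. Fix $t\in(0,1]$ so small that $\sup_r\mathbb E_re^{tZ}<1$ and that Lemma 3.1 applies to $W=e^{t\ell|r|}$.

Since $\varphi$ is uniformly continuous and $G$ is Lipschitz,
$$|R^m-R'^m|\le\rho\,\exp\Big(\sum_{k<m}\varphi(R^k)+o(1)\Big)$$
uniformly as $\rho\to0$. Let $Q$ be the kernel of $m$ steps with the same scores. Adding the estimates for $r$ and for $r'$, we find $\rho_0,\kappa\in(0,1)$ such that $Q(\rho^tU)\le\kappa\rho^tU$ when $\rho\le\rho_0$.

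Put $d=\min(1,(\rho/\rho_0)^tU)$. Then $Qd\le\kappa d$ where $d<1$, and $Qd\le d$ everywhere. In (P) we may round $n$ up to a multiple of $m$, after enlarging $M'$. So the increasing open sets $\{Q^nd<1\}$ cover $H^2$. On a given compact set, the continuous function $Q^nd$ therefore has maximum below $1$ for some $n$. Lemma 3.2 applies. ∎

### 3.2 The Elo with $KNL<2$

**Proof of Theorem 2.1 (i).** By (2.2), $\|DG(r)\|<1$ for all $r$. So $G$ is non-expansive, and it is a strict contraction on each ball.

Let $b$ be bounded and assume (Z). The function $\varphi=\max(\log\|DG\|,-1/(1+|r|))$ is continuous, negative, and tends to $0$ at infinity. This gives (C). By Lemma 3.1 and Fatou's lemma, with positive probability $R^n$ visits a fixed ball infinitely often. At each visit $R'^n$ lies in a fixed larger ball, so the distance shrinks by a fixed factor. This gives (P).

Conversely, let $b$ be bounded and let $\mu$ be invariant. The stationary sequence $\sum_{i\in I}R_i^n$ has bounded increments, so their mean is zero. Hence
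$$\sum_{i\in I,\,j\notin I}\mathbb E\,\mathbb S_{ij}=\sum_{i\in I,\,j\notin I}\int b(r_i-r_j)\,d\mu .$$
This implies (Z), because $b$ does not attain its supremum.

Now let $b$ be unbounded. The matrix $\int_0^1DB(tr)\,dt$ is symmetric with spectrum in $[0,NL]$, and it maps $r$ to $B(r)$. Hence $|B(r)|^2\le NL\,r\cdot B(r)$ and
$$|G(r)|^2\le|r|^2-K(2-KNL)\,r\cdot B(r).$$
Since $r\cdot B(r)/|r|\to\infty$, we get $|G(r)|-|r|\to-\infty$. Thus $|R^1|\le\max(|R^0|-1,M')$ for some $M'$.

The ball of radius $M'$ is stable and is entered within $|R^0|+1$ steps. On it, $G$ is a contraction. This gives synchronization and (2.3), with $\mu$ carried by the ball. If $\inf b'>0$, (2.2) gives the stated $\gamma$ as a global contraction constant. ∎

### 3.3 Can the constant 2 be increased?

It cannot without further assumptions on the scores. Let $b$ be logistic and $KNL>2$, and let every game be drawn, so that (Z) holds. On the line where $r_1-r_j=x$ for all $j\ge2$, the update is $x\mapsto x-KN(b(x)-\frac12)$. The equation $KN(b(x)-\frac12)=2x$ has a positive solution, so the fixed point $0$ coexists with a 2-cycle. There are then several invariant laws. Such cycles are known for gradient descent with large steps [10].

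## 4 Recurrence with an arbitrary factor

### 4.1 Transitive tournaments

**Proposition 4.1 (Merging two rating lists)** *Let $\sup b=1$ and $b'(x)\to0$ as $x\to\infty$. For every $K>0$ and all $r,r'\in H$, there is a sequence of transitive score vectors along which both orbits are bounded and their distance tends to $0$.*

By continuity, (P) then holds whenever the support of $S$ contains all transitive vectors.

**Proof.** Choose $\Delta>0$ with $KN\sup_{x\ge\Delta}b'(x)\le1$, and let
$$\Gamma=\{r\in H:\ r_k-r_{k+1}\ge\Delta\text{ for all }k<N\}.$$
By (2.2), $\|DG\|<1$ on this convex set. Let $\tau$ correspond to $1\succ\dots\succ N$ and put $F=G+K\tau$.

*Every orbit of $F$ enters $\Gamma$.* We use the perceptron argument [11]; see [14] for related results on logistic regression with large steps. By (2.1), $\tau\cdot F(r)\ge\tau\cdot r+Kf(\Delta)$ for $r\notin\Gamma$. An orbit avoiding $\Gamma$ would therefore grow linearly.

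On the other hand, $f(x)\to0$ as $x\to\infty$, so (2.1) gives $|F(r)|^2\le|r|^2+\varepsilon|r|+C_\varepsilon$ for every $\varepsilon>0$. Since $|F^n(r)|=O(n)$, this yields $|F^n(r)|^2=o(n^2)$, a contradiction.

*The set $\Gamma$ is stable under $F$.* Let $r\in\Gamma$ and $u=r_k-r_{k+1}$. The new value of this difference is

$$u+2Kf(u)-K\sum_{v}\big(f(v)-f(v+u)\big),$$

where $v$ runs over the numbers $r_i-r_k$ for $i<k$ and the numbers $r_{k+1}-r_j$ for $j>k+1$. By the choice of $\Delta$, this expression is nondecreasing in $u\ge\Delta$.

Within each of the two families, the intervals $(v,v+\Delta)$ are disjoint and lie in $(\Delta,\infty)$. At $u=\Delta$, each family thus contributes at most $f(\Delta)$ to the sum. So the expression is at least $\Delta$.

*Both orbits can be kept in a bounded part of $\Gamma$.* We may now assume $r,r'\in\Gamma$. Let $\Delta'=\Delta+KN+2|r-r'|$. At each step, examine the image under $F$ of the current point of the first orbit.

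- If all its consecutive differences are at most $\Delta'$, play $\tau$.
- Otherwise choose $k$ such that the $k$-th difference exceeds $\Delta'$, and play the ranking $k+1\succ\dots\succ N\succ1\succ\dots\succ k$. Compared with $F$, this lowers the $k$-th difference by $KN$ and changes no other.

By induction, both orbits stay in $\Gamma$ and their distance does not increase. In the first case the new value of $r_1-r_N$ is at most $N\Delta'$. In the second case it decreases, because $F$ raises it by at most $2K(N-1)f(\Delta)<KN$. So both orbits remain in a compact convex subset of $\Gamma$, on which $G$ is a strict contraction. ∎

### 4.2 Scores with a density component

**Proof of Theorem 2.1 (ii).** The law of $KS$ dominates a nonzero measure with a density. Translations are continuous in $L^1$ and $G$ is Lipschitz. So there are $\varepsilon,c>0$ such that a maximal coupling of $P(r,\cdot)$ and $P(r',\cdot)$ succeeds with probability at least $c$ whenever $|r-r'|<\varepsilon$.

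Let $Q$ use this coupling when $|r-r'|<\varepsilon$, and the same scores otherwise. With $d=\mathbf 1_{r\ne r'}$, we have $Qd\le d$.

Consider the probability that two copies driven by the same scores come to a distance less than $\varepsilon$ by time $n$. It is lower semicontinuous in $(r,r')$ and nondecreasing in $n$. By Proposition 4.1 it is eventually positive. On a given compact set it is therefore bounded below for some $n$, and there $Q^{n+1}d\le\kappa d$ with $\kappa<1$.

Lemma 3.2 applies. Its bound on $Q^nd$ gives the convergence in total variation. ∎

### 4.3 Chess scores near the threshold

For the logistic function and chess scores, (P) holds for all $K$. To prove Theorem 2.1 (iii), it remains to check (C). We use the bounded Lipschitz function

$$\varphi_K=\log\max\big(\tfrac12,\|DG\|\big). \tag{4.1}$$

**Existence of $K_1$.** Let $K=K_*=2/(NL)$. If $DG(r)v=-v$, then $v_i=v_j$ whenever $b'(r_i-r_j)<L$, that is, whenever $r_i\ne r_j$. For $r\ne0$ these pairs form a connected graph, so $v=0$. Thus $\varphi_{K_*}<0$ except at the origin, where it vanishes. The Dirac mass at $0$ is not invariant, so (C) holds at $K_*$.

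Suppose that $K^{(n)}\to K_*$ and that corresponding invariant laws satisfy $\int\varphi_{K^{(n)}}d\mu_n\ge0$. These laws are tight by Lemma 3.1, and any limit point is invariant for $K_*$. Since $\varphi_{K^{(n)}}\to\varphi_{K_*}$ uniformly, this is a contradiction. Hence (C) holds near $K_*$, and part (i) covers $K<K_*$. ∎

## 5 Recurrence with a large factor

We now take $b(x)=1/(1+e^{-x})$, $N\ge3$, chess scores and $K$ large. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $N$ and the score law. Let $p>0$ be the least probability of a table. Recall that $h=K/2$ and $a=h/N\le h/3$. Note that $e^{-x}/2\le f(x)\le e^{-x}$ for $x\ge0$.

The *phases* $r_i\bmod h$ cut the circle $\mathbb R/h\mathbb Z$ into $N$ *arcs*. Let $g(r)$ be the length of the shortest arc, and put $V(r)=\operatorname{dist}(r,\mathcal X)$. Both functions are periodic under the lattice
$$\Lambda=\{z\in H:\ z_i-z_j\in h\mathbb Z\text{ for all }i,j\}.$$
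We write $\equiv$ for equality in the torus $\mathbb T=H/\Lambda$.

Every score vector $s$ satisfies $Ks\in\Lambda$. So (2.1) shows that, whatever the result, the chain started at $r$ moves to

$$R^1\equiv r+K\sum_{i\succ j}f(r_i-r_j)\,\alpha_{ij}, \tag{5.1}$$

where we rank the players by decreasing rating. Players with close ratings thus repel each other on the circle. Define

$$\mathcal C=\{g\ge a-2\sqrt K\},\qquad \mathcal O=\{V\ge2K^{3/4}\}.$$

On $\mathcal C$ every arc has length $a+O(\sqrt K)$, so $V=O(\sqrt K)$ there. Outside $\mathcal O$, $g\ge a-3K^{3/4}$.

The proof compares two probabilities. From a large ball, the chain enters $\mathcal C$ within $e^a$ steps with probability at least $\exp(-Ce^a)$. In a stationary regime, an excursion from $\mathcal C$ to $\mathcal O$ begins with probability at most $C\exp(-c\sqrt K\,e^a)$ per step. Invariant laws therefore give very little mass to $\mathcal O$, which contains all points where $G$ expands.

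### 5.1 Steering the ratings

A *word* is a finite sequence of score vectors.

**Proposition 5.1 (Access to $\mathcal C$)** *From every $r$ with $|r|\le K^3$, some word of length at most $e^a$ leads the chain into $\mathcal C$.*

It is convenient to follow $y=G(r)$. Playing $s$ from $y$ produces the ratings $y+Ks$, and then the new point $G(y+Ks)$. The four lemmas below concern this variable. Call $y$ *reduced* if $\max y_i-\min y_i\le h+1$.

**Lemma 5.2 (Reduction)** *If $|y|\le K^4$, a word of length at most $K^8$ leads to a reduced point $y'\equiv y+O(K^9e^{-h})$. If $|y|=O(K)$ and $g(y)\ge a/2$, its length is $O(1)$.*

**Proof.** Suppose that $y$ is not reduced, and label the players so that $y_1\ge\dots\ge y_N$. Play the transitive table in this order, except that $1$ and $N$ draw. Since $N\ge3$, consecutive ratings in $y+Ks$ differ by at least $h$. By (2.1), the new point is $y-h\alpha_{1N}+O(Ke^{-h})$.

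Hence $|y|^2$ drops by $2h(y_1-y_N-h)-o(1)\ge1$. Repeat until the point is reduced. Under the extra assumptions, $y_1-y_N-h\ge a/3$ at each step, so each drop is at least $cK^2$. ∎

**Lemma 5.3 (Pushing one pair)** *Let $y$ be reduced, and let $u=y_i-y_j$ modulo $h$, with $|u|\le a$. For some $s$, the ratings $r=y+Ks$ satisfy $r_i-r_j=u$, while all other pairs differ by at least $h-|u|-1$. Consequently, a word of length at most $K^9$ leads to a reduced point*

$$y'\equiv y+Kf(u)\,\alpha_{ij}+O(K^9e^{|u|-h}). \tag{5.2}$$

We call this word a *push* of the pair.

**Proof.** The statement is unchanged when $(i,j,u)$ is replaced by $(j,i,-u)$. So we may assume that $y_i-y_j$ equals $u$ or $u-h$. Two players whose total scores differ by at least $1$ receive ratings at least $K-(h+1)=h-1$ apart.

If $y_i-y_j=u$, take a transitive table with $i$ and $j$ last, and change their game to a draw.

If $y_i-y_j=u-h$, take a transitive table ending with $i\succ j\succ k$, and change the game between $i$ and $k$ to a draw. These three players score $\frac32,1,\frac12$, so $r_i-r_j=u$. Since $y_k\le y_i+h+1=y_j+u+1$, we also have $r_j-r_k\ge h-u-1$.

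In both cases, all remaining pairs have total scores at least $1$ apart. Formula (5.1) and Lemma 5.2 give (5.2). ∎

When two phases nearly coincide, a push throws them a distance of order $K$, possibly onto other phases. The next lemma shows that the results can be chosen so that such collisions stop. Otherwise the expansion would make the reachable set too large for the torus.

**Lemma 5.4 (Leaving the collisions)** *From every reduced point, a word of length at most $e^{2a/3}$ leads to a reduced point with $g>\frac12\log K$.*

**Proof.** Put $\varepsilon=e^{a/2-h}$. Let $y$ be reduced with $g(y)\le\frac12\log K$.

*Step 1: a waiting position.* Label a pair of closest phases so that either $y_i-y_j=u\ge0$ or $y_i-y_j=u-h$, where $|u|=g(y)$. We claim that, for some $s$, the ratings $r=y+Ks$ have these properties:

- $i$ is immediately above $j$, and $r_i-r_j=h+u$;
- every other difference between consecutive ratings is at least $3h/2$, with at most one exception, which is at least $h+u$.

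If $y_i-y_j=u-h$, play the transitive table that ends with $i\succ j$ and ranks the others by decreasing $y$. Every player $k$ has $y_k\ge y_i-u-1$, so the difference just above $i$ is at least $2h-u-1$.

If $y_i-y_j=u\ge0$, take any third player $k$. Since $u=g(y)$, either $y_k\ge y_i+u$ or $y_k\le y_j-u$. End the ranking with $k\succ i\succ j$ or with $i\succ j\succ k$ accordingly, and rank the others by decreasing $y$. Change the game between the first and last members of the triple to a draw. The two differences within the triple are $h+u$ and at least $h+u$. All the others are at least $2h-1$.

*Step 2: a small adjustment, then a push.* After $s$, repeatedly play the transitive table given by the order of $r$. By (2.1), each update adds
$$w=K\sum_{k\succ l}f(r_k-r_l)\,\alpha_{kl}.$$
We have $\alpha_{ij}\cdot\alpha_{ij}=2$, whereas the exceptional pair has scalar product at least $-1$ with $\alpha_{ij}$. The remaining terms are $O(Ke^{-3h/2})$. Therefore, as long as the total displacement is at most $1/K$,

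$$\alpha_{ij}\cdot w\ge\tfrac12Kf(h+u),\qquad |w|\le CKf(h+u),$$

where $e^{-h}\le Kf(h+u)\le K^2e^{-h}$.

Let $v\in H$ satisfy $|v|\le\varepsilon$ and $\alpha_{ij}\cdot v\ge0$. Stop as soon as the scalar product of the total displacement with $\alpha_{ij}$ reaches $\alpha_{ij}\cdot v$. This takes $O(e^{a/2})$ steps. The total displacement is $O(\varepsilon)$, so the preceding bounds remain valid. After a reduction, we are at a reduced point congruent to $y+v'$, where

$$|v'|\le C\varepsilon,\qquad|\alpha_{ij}\cdot(v'-v)|\le\varepsilon/K .$$

Now push the pair $(i,j)$. Let $u(z)$ be the representative of $z_i-z_j$ modulo $h$ nearest to $0$. On the slab $\{z\in\mathbb T:|u(z)|\le\frac12\log K+1\}$, define
$$\Phi_{ij}(z)=z+Kf(u(z))\,\alpha_{ij}.$$
By (5.2), we reach a reduced point whose class lies within $C\varepsilon$ of $\Phi_{ij}(y+v)$. Call this whole word a *round*. Its length is $O(e^{a/2})$.

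*Step 3: counting.* On the slab, the Jacobian of $\Phi_{ij}$ has modulus $2Kb'(u)-1\ge c\sqrt K$.

The map $\Phi_{ij}$ is at most five-to-one. Indeed, $\Phi_{ij}(z)$ determines $u+2Kf(u)$ modulo $h$. On the slab this function of $u$ is strictly decreasing, with range of length at most $4h$. Finally, $u$ and $\Phi_{ij}(z)$ determine $z$.

Let $E_n\subset\mathbb T$ be the set of classes reachable from the starting point in $n$ rounds. Let $q_n$ be the largest cardinality of a subset of $E_n$ whose mutual distances exceed $2\varepsilon$.

Suppose that $g\le\frac12\log K$ on $E_n$. In a subset of cardinality $q_n$, choose a reachable representative of each class. At least $q_n/N^2$ of them have the same ordered pair $(i,j)$ in Step 1. Their half-balls
$$\{y+v:\ |v|\le\varepsilon,\ \alpha_{ij}\cdot v\ge0\}$$
are disjoint in $\mathbb T$ and lie in the slab. The image of their union under $\Phi_{ij}$ has volume at least $c\sqrt K\,q_n\varepsilon^{N-1}$.

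By Step 2, this image lies within $C\varepsilon$ of $E_{n+1}$. It is thus covered by $q_{n+1}$ balls of radius $(C+2)\varepsilon$. Therefore
$$q_{n+1}\ge c\sqrt K\,q_n\ge2q_n .$$

But $q_0=1$, and the volume of $\mathbb T$ forces $q_n\le C(K/\varepsilon)^{N-1}\le e^{CK}$. So a point with $g>\frac12\log K$ is reachable within $O(K)$ rounds. The total length is $O(Ke^{a/2})\le e^{2a/3}$. ∎

**Lemma 5.5 (Spreading the phases)** *From every reduced point with $g>\frac12\log K$, a word of length at most $K^{11}e^{a-\sqrt K}$ leads into $\mathcal C$.*

**Proof.** A push at phase distance $u\in(0,a]$ moves each of the two phases outward by $Kf(u)$ and fixes the others. This holds up to a common rotation and the error in (5.2). We shall use fewer than $e^a$ pushes, so these errors add up to $O(K^9e^{2a-h})=O(K^9e^{-a})$.

*Step 1: making all arcs of order $K$.* Put $w_k=a(8N)^{-k}$. At stage $k$ we require that at least $k$ arcs are marked, that marked arcs have length at least $w_k$, and that unmarked arcs have their initial length up to the errors above. At stage $1$, mark the longest arc.

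Suppose that at stage $k$ some arcs are unmarked. If one of them has length at least $w_{k+1}$, mark it.

Otherwise take a maximal string of consecutive unmarked arcs. Its length is at most $w_k/8$. Push its two end players until each has moved by at least $w_k/8$. Each push has size at most $Kf(\frac12\log K-1)=O(\sqrt K)$, so neither player moves by more than $w_k/5$. All marked arcs keep length at least $w_{k+1}$. The end arcs of the string now also exceed $w_{k+1}$, and we mark them.

The pushed pairs stay within distance $w_1\le a/24$, so $O(e^{a/24})$ pushes suffice. At the end, $g\ge w_N=cK$.

*Step 2: equalizing the arcs.* Single pushes are now exponentially small in $K$. Suppose that $g<a-2\sqrt K$. There are only $N$ arcs, so we can choose $\ell\in[a-2\sqrt K,\,a-\sqrt K]$ such that no arc has length in $(\ell,\ell+5)$.

Take a maximal string of consecutive arcs of length at most $\ell$. It is not the whole circle, since the longest arc has length at least $a$. For each arc of the string in turn, push its two end players until each has moved by $1$.

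Up to exponentially small errors, the net effect is to move the two ends of the string outward by $1$. During the operation no arc changes by more than $3$, so it takes at most $e^{a-\sqrt K}$ pushes. Up to the same errors, $g$ does not decrease, and the sum of the squared arc lengths changes by at most
$$(4\ell+4)-\big(4(\ell+5)-4\big)=-12 .$$

This sum is at most $h^2$, so $\mathcal C$ is reached within $h^2$ operations. The accumulated errors remain exponentially small. The two steps together use at most $K^2e^{a-\sqrt K}$ pushes, each of length at most $K^9$. ∎

**Proof of Proposition 5.1.** Apply Lemmas 5.2, 5.4 and 5.5 in turn, starting from $y=G(r)$. One more tournament gives ratings congruent to the final point, hence in $\mathcal C$. The total length is at most $K^8+e^{2a/3}+K^{11}e^{a-\sqrt K}+1\le e^a$. ∎

### 5.2 Persistence of equal spacing

Let $\eta(r)$ be the probability that the chain started at $r$ visits $\mathcal O$ before $\mathcal C$, time $0$ included. From now on, $W(r)=e^{\theta_0|r|/K}$.

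**Proposition 5.6 (Escape is rare)** *There is $c>0$ such that, with $\zeta=\exp(-c\sqrt K\,e^a)$, we have $\eta(r)\le\zeta\,W(r)$ whenever $V(r)\le\frac12K^{3/4}$.*

**Proof.** Let $r\notin\mathcal O$ and let $x$ be a nearest point of $\mathcal X$. Rank the players by rating. For $i\succ j$, put $u_{ij}=r_i-r_j$. Then $u_{ij}\ge a-3K^{3/4}$, so $x_i-x_j$ is positive and therefore at least $a$.

The displacement $w=K\sum_{i\succ j}f(u_{ij})\alpha_{ij}$ in (5.1) is exponentially small, and
$$|w|^2\le2\Big(K\sum_{i\succ j}f(u_{ij})\Big)^2\le K\sum_{i\succ j}f(u_{ij}).$$
Hence, whatever the result,

$$V(R^1)^2-V(r)^2\le2w\cdot(r-x)+|w|^2\le K\sum_{i\succ j}f(u_{ij})\big(2(u_{ij}-a)+1\big).$$

Put $J=e^aV^2/K$. From any $r\notin\mathcal O$, the increment of $J$ is at most a constant $C_1$. It is at most $C_1-e^{\sqrt K}$ if some $u_{ij}\le a-\sqrt K$.

Let $\Psi=J+C_2|r|/K$, where $C_2=(C_1+1)/\delta$. Consider a state $r\notin\mathcal C$ with $V(r)<K^{3/4}$. From such a state, $\mathcal O$ cannot be reached in a bounded number of steps. There are two cases.

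*Case $|r|\ge2AK$.* By (3.1), $\Psi(R^1)-\Psi(r)$ is dominated by a uniformly bounded variable with mean at most $-1$. So $\mathbb E_re^{\theta\Psi(R^1)}\le e^{\theta\Psi(r)}$ for all small $\theta>0$, uniformly in $K$.

*Case $|r|<2AK$.* Some arc is shorter than $a-2\sqrt K$. Apply the second part of Lemma 5.2 to $G(r)$, and then the first part of Lemma 5.3. We obtain a word that brings the two end players of this arc to a rating difference at most $a-\sqrt K$. Its length is less than a constant $m$.

Thus $\Psi(R^m)-\Psi(r)$ is always at most $Cm$, and it is at most $Cm-e^{\sqrt K}$ with probability at least $p^m$. For a small fixed $\theta$ and large $K$,

$$\mathbb E_r\,e^{\theta(\Psi(R^m)-\Psi(r))}\le e^{\theta Cm}\big(1-p^m+e^{-\theta e^{\sqrt K}}\big)\le1 .$$

Fix $\theta\le\theta_0/C_2$ suitable for both cases. Observe the chain after $1$ or $m$ steps, according to the case. Stop when the observed state lies in $\mathcal C$ or has $V\ge K^{3/4}$. Along these observations, $e^{\theta\Psi}$ is a nonnegative supermartingale.

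A trajectory that visits $\mathcal O$ before $\mathcal C$ is stopped with $V\ge K^{3/4}$, hence with $\Psi\ge\sqrt K\,e^a$. Initially $J\le\frac14\sqrt K\,e^a$. The maximal inequality gives the claim with $c=3\theta/4$. ∎

### 5.3 The Elo with chess scores

**Proof of Theorem 2.1 (iii) for large $K$, and of (2.4).** Let $\mu$ be any invariant law. By Lemma 3.1, $\int W\,d\mu\le C$.

We use the balance of flows that is standard in metastability. The function $\eta$ equals $0$ on $\mathcal C$ and $1$ on $\mathcal O$, and $P\eta=\eta$ elsewhere. One step from $\mathcal C$ lands in $\{V\le\frac12K^{3/4}\}$. So the identity $\int(P\eta-\eta)\,d\mu=0$ and Proposition 5.6 give

$$\int_{\mathcal O}(1-P\eta)\,d\mu=\int_{\mathcal C}P\eta\,d\mu\le C\zeta . \tag{5.3}$$

Let $n_0=\lfloor e^a\rfloor$. For the stationary chain, consider the event that $R^0\in\mathcal O$ and that $\mathcal C$ is visited by time $n_0$. By Proposition 5.1, its probability is at least $p^{n_0}\mu(\mathcal O\cap\{|r|\le K^3\})$.

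On this event there is a time $k<n_0$ at which the chain is in $\mathcal O$ and after which it reaches $\mathcal C$ before returning to $\mathcal O$. By (5.3), the probability of the event is at most $Cn_0\zeta$. Using Markov's inequality for $|r|>K^3$, we obtain

$$\mu(\mathcal O)\le Cn_0\,p^{-n_0}\zeta+Ce^{-\theta_0K^2}\le e^{-cK^2}.$$

This is (2.4), for every invariant law.

It remains to check (C) for the function (4.1). Everywhere, $\varphi_K\le\log(KN)$. Outside $\mathcal O$, all ratings are at least $a/2$ apart. There (2.2) puts the spectrum of $DG(r)$ in $[\frac12,1-e^{-2|r|}]$, so $\varphi_K(r)\le-e^{-2|r|}$.

By the moment bound, for some constant $C_3$ the set $\{|r|\le C_3K\}\setminus\mathcal O$ has $\mu$-measure at least $\frac12$. Therefore

$$\int\varphi_K\,d\mu\le e^{-cK^2}\log(KN)-\tfrac12e^{-2C_3K}<0$$

for large $K$. Condition (P) follows from Proposition 4.1, and Theorem 3.3 concludes the proof. ∎

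**Proof of (2.5).** Both $x$ and $-x$ lie in $\mathcal X\subset\mathcal C$. Start from either point and decompose at the last visit to $\mathcal C$ before $\mathcal O$. The probability of reaching $\mathcal O$ by time $n$ is at most
$$\zeta\sum_{k<n}P^{k+1}W(\pm x)\le Cn\zeta ,$$
which is $o(1)$ for $n\le\exp(e^a)$.

Distinct points of $\mathcal X$ are at least $a/\sqrt2$ apart, because their coordinate differences lie in $a\mathbb Z$. Outside $\mathcal O$, the class of the chain moves by $o(1)$ at each step. Until $\mathcal O$ is reached, it thus stays within $2K^{3/4}$ of its initial class.

The classes of $x$ and $-x$ differ, since $2a\notin h\mathbb Z$. Testing the two laws against the 1-Lipschitz function $\min(a,\operatorname{dist}(\cdot,x+\Lambda))$ gives $\mathcal W\ge(1/\sqrt2-o(1))\,a\ge a/2$. ∎

### 5.4 On the remaining cases

For chess scores, the interval $[K_1,K_2]$ is not settled. Invariant laws exist there and (P) holds, but we do not prove uniqueness. The constant $K_2$ is not explicit, and the proof makes it far larger than the factors used in practice.

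Draws are essential to Lemmas 5.2–5.4, where they allow one pair of players to be moved at a time. The argument for large $K$ therefore does not cover games that can only be won or lost.
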